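# Impartial Communication for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing incentive mechanisms for federated bandits are truthful one communication round at a time. Yet what a client sends today changes what the others explore, and hence the models and prices it receives tomorrow. We show that ex post truthfulness for far-sighted clients who value their own rewards requires *impartiality*: nothing a client sends may ever affect the arms it plays. This appears to forbid the feedback on which bandit learning depends. Our main result is that it costs only logarithmic factors.

For linear rewards and any fixed sequence of clients and arm sets, our impartial protocol Tier-FedBan attains the centralized regret $\tilde O(d\sqrt T)$. Every group of clients simultaneously attains the minimax rate for its own number of steps. No client gains by misreporting time-varying costs or falsifying uploaded rewards, even with knowledge of the future. Payments are bounded without a monopoly-free assumption, and communication is $\tilde O(Nd^3)$. Impartial learning is also possible for every reward class with an online regression oracle.

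## 1 Introduction

In federated bandit learning, $N$ clients face a common decision problem and exchange statistics through a server. With $d$-dimensional linear rewards and $T$ steps in total, sharing reduces the regret from $\tilde O(d\sqrt{NT})$ to $\tilde O(d\sqrt T)$ (Wang et al., 2020). Since sharing is costly, Wei et al. (2023) let the server pay for uploads. Wei et al. (2024) made the costs private and proposed Truth-FedBan, which holds an auction in each communication round.

Their truthfulness guarantee concerns a single round, and they ask whether a client can profit from long-term planning. There are two ways to try. A client can manipulate future *prices*, for instance by withholding data until it becomes indispensable. It can also manipulate future *information*, by sending bids or rewards that steer the others toward exploring on its behalf. The second problem belongs to the learning algorithm and is present even when sharing is free.

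We show that removing it ex post forces the protocol to be impartial. The central question is then whether a federation can learn at the centralized rate when no client's influence may return to it. The obvious attempts fail:

- Removing a client's data from its own download is not enough, because the others chose their arms using that data.
- Sharing only non-adaptive exploration leads to the explore-then-commit rate $T^{2/3}$.
- Passing data along a fixed order of clients is useless if they arrive in the reverse order.

**We answer the question affirmatively** (Theorems 9 and 10). Clients are placed at random in tiers, and information moves only to later tiers. The phases of an elimination algorithm, which usually follow one another in time, are laid out across the tiers and run concurrently. Each tier is a random sample of the remaining clients, so its exploration covers the needs of the later tiers even when the arm sets are arbitrary.

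This structure also lets us buy data at prices independent of past bids, and it resolves the monopoly problem. In Truth-FedBan, finite payments are guaranteed for a coverage threshold $\beta$ that vanishes with time, whereas the regret bound needs $\beta$ near one. We obtain both guarantees together.

| Method | Regret | Communication | One-round IC | Far-sighted IC | Impartial |
|---|---|---|---|---|---|
| Inc-FedUCB (Wei et al., 2023) | $\tilde O(d\sqrt T)$ | $\tilde O(N^2d^3)$ | ✗ | ✗ | ✗ |
| Truth-FedBan (Wei et al., 2024) | $\tilde O(d\sqrt T)$ | $\tilde O(N^2d^3)$ | ✓ | ✗ | ✗ |
| Tier-FedBan | $\tilde O(d\sqrt T)$ | $\tilde O(Nd^3)$ | ✓ | ✓ | ✓ |

*Table 1: IC means incentive compatibility, and ✗ means no guarantee. Our regret bound is in expectation.*

## 2 Related Work

### 2.1 Federated Bandit Learning

Communication-efficient protocols for linear bandits (Wang et al., 2020; He et al., 2022; Fan et al., 2023) return aggregated statistics to the clients who produced them, which creates the feedback we must avoid.

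Our analysis uses several known tools. Keeping levels of data statistically separate goes back to Auer (2002). For i.i.d. contexts and phases ordered in time, Ruan et al. (2021) use elimination with optimal designs, and Simchi-Levi and Xu (2022) use inverse-gap weighting. Appendix D adapts the latter's induction. Our leave-one-out argument is a client-level, sequential version of the sampling argument of Cohen et al. (2015).

### 2.2 Mechanism Design

The term *impartial*, and the use of random ordered partitions to achieve it, come from peer selection (Alon et al., 2011; Holzman and Moulin, 2013; Fischer and Klimm, 2015). Kanoria and Nazerzadeh (2021) set a bidder's future prices from the other bidders' reports. Our additional difficulty is that the others' data are themselves generated in response to a client's messages.

In pay-per-click auctions, deterministic ex post truthfulness forces regret $\Omega(T^{2/3})$ (Babaioff et al., 2009), so one might expect a polynomial loss here as well. Our auction builds on greedy submodular cover (Wolsey, 1982) and critical payments (Mu'alem and Nisan, 2008). We bound those payments by marginal contributions, as in Singer (2010).

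### 2.3 Mechanism Design in Federated Learning

The closest works are Wei et al. (2023, 2024). Barnea et al. (2026) and Pavamana and Singh (2026) study incentives to collaborate in multi-armed models, and Chakarov et al. (2024) use payments to discourage manipulated updates in supervised learning. To our knowledge, no earlier protocol for contextual bandits combines impartiality with centralized regret.

## 3 Preliminary: Federated Bandits with Far-Sighted Clients

At step $t\in[T]$, where $T\ge4$, client $i_t$ chooses $x_t$ from a finite subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It receives $y_t(x_t)$, where
$$y_t(x)=x^\top\theta_\star+\eta_t(x),\qquad \|\theta_\star\|\le1 .$$
The noise is independent across steps, and each $\eta_t(x)$ is zero-mean and 1-sub-Gaussian. The sequence $(i_t,\mathcal A_t)$ is arbitrary and unknown, but fixed in advance. An adaptive environment could itself carry a client's influence back to it.

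**Regret and Communication Cost.** For $J\subseteq[N]$, let $T_J$ be the number of steps with $i_t\in J$, and let
$$R_J=\sum_{t:\,i_t\in J}\ \max_{x\in\mathcal A_t}(x-x_t)^\top\theta_\star .$$
Communication cost counts the scalars exchanged between the clients and the server.

**Incentivized Communication.** A batch of observations has statistics $\Delta V=\sum xx^\top$ and $\Delta b=\sum xy$. As in Wei et al. (2024), clients follow the prescribed arm-selection rule and disclose covariance matrices correctly and without charge. Any other information about rewards requires an upload.

Uploading a batch at time $t$ costs client $i$ an amount $D_{i,t}=f_{i,t}(\Delta V)\ge0$. The functions $f_{i,t}$ are private, arbitrary and fixed in advance. The client bids $\widehat D_{i,t}\ge0$, and receives a finite payment $\mathcal I_{i,t}$ if it is selected. The *social cost* is the total true cost of all uploads. A protocol is *individually rational* if a truthful client is never charged and is paid at least its cost for each upload.

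The selection problem of Wei et al. (2023, 2024) is
$$\min_{S}\ \sum_{i\in S}\widehat D_{i,t}\quad\text{s.t.}\quad \det V_g(S)\ge\beta\det V_g([N]), \tag{1}$$
where $V_g(S)$ is the server's covariance matrix, regularized here by $I$, after $S$ uploads.

A *scenario* fixes the arrivals, arm sets, cost functions, protocol coins, and an arbitrary real table of rewards $y_t(x)$. A *deviation* of client $i$ changes its bids and uploaded reward statistics in any way, possibly using knowledge of the whole scenario. The other clients remain truthful. For a private weight $w_i\ge0$, the client's utility is
$$u_i=\sum_{t:\ i\text{ uploads}}(\mathcal I_{i,t}-D_{i,t})+w_i\sum_{t:\,i_t=i}y_t(x_t).$$
Wei et al. (2024) consider one term of the first sum at a time.

**Definition 1 (Far-Sighted Truthfulness).** A protocol is far-sighted truthful if, in every scenario and for every $i$ and $w_i\ge0$, no deviation of $i$ increases $u_i$.

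**Definition 2 (Impartiality).** A protocol is impartial if, in every scenario, no deviation of a client changes the arms that this client plays.

## 4 Methodology

### 4.1 A Necessary Condition for Far-Sighted Truthfulness

**Proposition 3.** Every far-sighted truthful protocol is impartial.

**Proof.** Suppose a deviation of $i$ first changes its own arm at step $t$, from $x$ to $x'$. Regard the deviation as a fixed list of messages before $t$, followed by truthful behavior. Modify the reward table by setting $y_t(x')=1$ and all other entries at steps $t,\dots,T$ to zero.

Both runs are unchanged up to the choice of arm at step $t$, so the deviation earns exactly one more unit of reward. The difference in payments and costs is finite and independent of $w_i$. The deviation is therefore profitable for large $w_i$. ∎

### 4.2 Tier-FedBan: An Impartial Protocol for Incentivized Communication

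Set
$$M=1+\lceil\tfrac12\log_2T\rceil,\quad p_m=2^{m-M},\quad \Lambda=d\log(1+T),\quad \alpha=1+\sqrt{2\log(2dMT^2)} .$$
Let $r\ge2$ be the least integer with $2^{r-1}>rd\log_2(1+T)$. Then $r=O(\log d+\log\log T)$.

**Ranks and labels.** For each client $i$, toss independent coins with biases $p_1,\dots,p_M$. Its *rank* $\tau_i$ is the index of the first head, which exists because $p_M=1$. *Tier* $m$ consists of the clients of rank $m$. Each step $t$ independently receives a *label* $\ell_t$ in the same way. Put $m_t=\min\{\tau_{i_t},\ell_t\}$.

Client $i$ keeps separate statistics $(V_i^m,b_i^m)$ for each level $m\le\tau_i$. For $m<M$, the server buys level-$m$ data from tier $m$ only. It sends the resulting statistics $(V_g^m,b_g^m)$ only to clients of rank greater than $m$. All statistics start at zero.

For an active arm set $\mathcal A_{m,t}$, let $\pi_{m,t}$ be its G-optimal design (Fact 3 in Appendix A), and let $\Sigma_{m,t}=\mathbb E_{x\sim\pi_{m,t}}xx^\top$.

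> **Algorithm 1: Arm selection by client $i=i_t$**
>
> 1. Set $\mathcal A_{1,t}=\mathcal A_t$.
> 2. For $m=1,\dots,m_t-1$, compute
> $$H_{m,t}=I+V_g^m+V_i^m,\qquad \hat\theta_{m,t}=H_{m,t}^{-1}(b_g^m+b_i^m),$$
> $$\omega_{m,t}=\operatorname{tr}(\Sigma_{m,t}H_{m,t}^{-1}),\qquad \epsilon_{m,t}=\alpha\sqrt{d\,\omega_{m,t}} .$$
> Let $\mathcal A_{m+1,t}$ contain the arms of $\mathcal A_{m,t}$ whose estimated reward is within $2\epsilon_{m,t}$ of the largest in that set.
> 3. If $\ell_t\le\tau_i$, play $x_t\sim\pi_{\ell_t,t}$ and *record* the observation in $(V_i^{\ell_t},b_i^{\ell_t})$.
> 4. Otherwise the step is *private*. Choose from $\mathcal A_{\tau_i,t}$ by OFUL (Abbasi-Yadkori et al., 2011), run on this client's private steps only.

**The market of a tier.** Each tier $m<M$ has its own market, so we drop the superscript $m$. Its members are assigned independently and uniformly to *committees* $G^1,\dots,G^r$.

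Member $i$ reports $V_i$ whenever $\det(N^{-1}I+V_i)$ has at least doubled since its previous report. Let $\bar V_i$ be its latest report, initially zero, and put $W^a=I+\sum_{i\in G^a}\bar V_i$. The server opens a communication round whenever some $\det W^a$ has at least doubled since the previous round. Write $W_k^a$ for the value at round $k$, with $W_0^a=I$.

What is offered for sale must not depend on past sales. We arrange this with the dyadic intervals familiar from continual counting (Chan et al., 2011). Let $k^-$ be $k$ minus the largest power of two dividing $k$. In round $k$, the *lot* of member $i$ consists of the observations newly covered by its reports since round $k^-$, whether or not they were sold before. Denote its statistics by $(\Delta V_i,\Delta b_i)$.

For a set $S$ of members, the deficit of committee $a$ is
$$h_a(S)=\log\det W_k^a-\log\det\Big(W_{k^-}^a+\sum_{i\in S\cap G^a}\Delta V_i\Big).$$
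Thus $0\le h_a\le\Lambda$ and $h_a(G^a)=0$. Committee $a$ is *open* if $h_a(S)>2/r$. For $i\in G^a$, the gain $g(i\mid S)$ is $h_a(S)-h_a(S\cup\{i\})$ if $a$ is open, and zero otherwise.

> **Algorithm 2: Communication round $k$ of a tier**
>
> 1. Collect bids for the lots and set $S=\emptyset$.
> 2. While at least two committees are open, add the member with positive gain that minimizes $\widehat D_i/g(i\mid S)$. Break ties by index.
> 3. Each $i\in S$ uploads $\Delta b_i$ and receives its critical value $c_i$ from Lemma 4.
> 4. Let $(V_g,b_g)$ be the sum of the lots bought in rounds $k,k^-,(k^-)^-,\dots$, and send it to the later tiers.

The lots in line 4 contain disjoint observations. Allowing one committee to stay open ensures that no client is indispensable. To measure costs, define
$$o_a=\min\Big\{\sum_{i\in O}\widehat D_i:\ O\subseteq G^a,\ h_a(O)\le1/r\Big\},\qquad \mathrm{OPT}_k=\sum_a o_a .$$
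This is problem (1) within each committee, with base matrix $W^a_{k^-}$ and $\beta=e^{-1/r}$. The next two lemmas are proved in Appendix B.

**Lemma 4 (Bounded Critical Values).** Algorithm 2 terminates. Each member $i$ has a value $c_i$, independent of its own bid, such that it wins if $\widehat D_i<c_i$ and loses if $\widehat D_i>c_i$. The winners' values sum to at most $r^2\Lambda\,\mathrm{OPT}_k$.

**Lemma 5 (Coverage).** For any bids, at the start of every step some committee $a$ satisfies
$$I+\sum_{i\in G^a}V_i\preceq30\,(I+V_g).$$

**Theorem 6 (Truthfulness).** Tier-FedBan is impartial, far-sighted truthful and individually rational.

**Proof.** Fix a scenario and a client $i$ of rank $m$. The arms played in tier $j$ are determined by the scenario and the broadcasts of tiers below $j$. The broadcasts of tier $j$ are determined by its members' messages. By induction on $j$, no message of $i$ affects any arm or reward in tiers $j\le m$. This proves impartiality and fixes the reward term of $u_i$.

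If $m=M$, the client never bids or uploads. Otherwise the same argument fixes the reports, round times, lots and true costs in tier $m$, since none of them depends on that tier's auction outcomes. The rivals' bids are therefore fixed, and so is the critical value $c_{i,k}$ in each round $k$. Under any deviation,
$$u_i=\text{constant}+\sum_k(c_{i,k}-D_{i,k})\,\mathbb I(i\text{ wins round }k).$$
By Lemma 4, truthful bidding maximizes every summand and makes it non-negative. ∎

### 4.3 Learning Performance of the Tier-FedBan Protocol

From now on clients are truthful. When each client has a constant cost per upload, as in Wei et al. (2023), we also compare with a planner who knows the costs and the entire run. The planner may request uploads at any time, each delivering all of a member's reported observations. At each round $k$, its regularized matrix for each committee $a$ must have determinant at least $e^{-1/r}\det W_k^a$. Let $\mathrm{OPT}^\star$ be its least total cost, summed over tiers.

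**Theorem 7 (Social Cost and Payments).** For arbitrary costs, round $k$ has social cost at most $(r+1)\mathrm{OPT}_k$ and payments at most $r^2\Lambda\,\mathrm{OPT}_k$. For constant costs, the whole run has social cost at most $r^2\,\mathrm{OPT}^\star$ and payments at most $r^3\Lambda\,\mathrm{OPT}^\star$.

**Proof.** Suppose committee $a$ is open at $S$, and put $\rho=h_a(S)-1/r>1/r$. Let $O$ attain $o_a$. By submodularity, the gains of the members of $O$ sum to at least $h_a(S)-h_a(S\cup O)\ge\rho$. Hence some $j\in G^a$ has positive gain and
$$\widehat D_j/g(j\mid S)\le o_a/\rho\le r\,o_a. \tag{2}$$
A selection from $G^a$ that reduces $\rho$ to $\rho'$ therefore costs at most $o_a(\rho-\rho')/\rho$.

Every selection from $G^a$ except the last has $\rho'>1/r$ and costs at most $o_a\log(\rho/\rho')$. These costs sum to at most $o_a\log(r\Lambda)\le(r-1)o_a$. The last selection has $\rho-\rho'\le\rho+1/r\le2\rho$, so it costs at most $2o_a$. Summing over committees gives the social cost bound, and Lemma 4 gives the payment bound.

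For constant costs, let $O$ be the members who upload for the planner after round $k^-$ and no later than round $k$. The planner's matrix for committee $a$ is at most $W_{k^-}^a+\sum_{i\in O\cap G^a}\Delta V_i$. Thus $h_a(O)\le1/r$ for all $a$, and the planner spends at least $\mathrm{OPT}_k$ in this interval. The intervals $(k^-,k]$ have at most $r-1$ distinct lengths, and those of equal length are disjoint. Summing over rounds and tiers gives $\sum_k\mathrm{OPT}_k\le(r-1)\mathrm{OPT}^\star$. ∎

This benchmark imposes coverage within each committee, and can exceed the federation-wide optimum. For payments, some such relaxation is necessary (Appendix E).

**Proposition 8.** Fix $\beta\in(0,1)$, $N\ge2$ and $d=1$. Let $\mathrm{OPT}_{\rm all}$ be the least cost of maintaining the constraint in (1) at all times. Suppose a far-sighted truthful, individually rational protocol has expected payments at most $\kappa\,\mathrm{OPT}_{\rm all}$ for all constant costs, with $\kappa=\kappa(N,T)$ finite. Then its worst-case expected regret is $\Omega(\sqrt{NT})$ for large $T$.

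We now state the main result, proved in Appendix C.

**Theorem 9 (Regret and Communication Cost).** Tier-FedBan has the following guarantees.

**(a)** For every fixed set $J$ of clients,
$$\mathbb E R_J=O\big(d\sqrt{T_J}\;r\log^2(dT)\big).$$
In particular, the total expected regret is $\tilde O(d\sqrt T)$.

**(b)** For a single client $J=\{i\}$, the same bound holds conditionally on any assignment of ranks.

**(c)** There are $O(rd\log^2T)$ communication rounds, and the communication cost is $\tilde O(Nd^3)$.

The rate $d\sqrt T$ is minimax optimal even for a centralized learner when $T\ge d^2$ (Lattimore and Szepesvári, 2020, Chapter 24). Up to logarithms, part (a) gives every group the worst-case rate it could obtain by forming its own federation. Part (b) shows that a client in an early tier keeps the rate of learning alone.

The proof rests on one balance. Level-$m$ data come from a $p_m$ fraction of the remaining clients, on a $p_m$ fraction of their remaining steps. Confidence widths are therefore about $1/p_m$ times larger than with all the data. But they determine the regret on only an $O(p_m)$ fraction of the steps.

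### 4.4 Beyond Linear Rewards

Consider $K$ arms, an arbitrary fixed sequence of clients and contexts $\xi_t$, and rewards in $[0,1]$ that are independent across steps with means $\mu^\star(\xi_t,x)$. An *online regression oracle with error $Q\ge1$* maps past observations to a predictor $\hat\mu_s$ such that
$$\mathbb E\sum_s\big(\hat\mu_s(\xi_s,x_s)-\mu^\star(\xi_s,x_s)\big)^2\le Q$$
on every fixed sequence of at most $T$ context–arm pairs. If $\mu^\star$ lies in a known finite class $\mathcal F$, one can take $Q=O(\log|\mathcal F|)$. The standard centralized guarantee is $O(\sqrt{KTQ})$ (Foster and Rakhlin, 2020).

**Theorem 10 (General Rewards).** Given such an oracle and free communication, there is an impartial protocol with expected regret $O(\sqrt{KTQ}\log T)$.

The proof is in Appendix D. In this protocol no client can benefit from falsifying or withholding data, and no payments are used.

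## 5 Conclusion

Far-sighted truthfulness requires that a client's messages never influence its own learning. We showed that this requirement is compatible with centralized regret, both for linear rewards and for general reward classes. In the linear case it is also compatible with bounded payments and communication nearly linear in $N$.

Our incentive guarantee covers deviations by one client in bids and uploaded rewards. It trusts covariance reports and arm selection, and assumes that the cost of a given upload does not depend on earlier sales. Falsified data bring no benefit, but are not detected. Removing these restrictions remains open, as does matching the federation-wide social cost with an impartial protocol.

## A Technical Lemmas

**Fact 1** (Abbasi-Yadkori et al., 2011, Lemmas 10–12). If $0\prec A\preceq B$, then $B\preceq(\det B/\det A)A$. For $n\le T$ vectors $z_s$ in the unit ball and $A_s=I+\sum_{j<s}z_jz_j^\top$,
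$$\log\det A_{n+1}\le\Lambda,\qquad \sum_{s\le n}\|z_s\|_{A_s^{-1}}^2\le2\Lambda .$$

**Fact 2** (standard). For $A\succ0$ and $B_i\succeq0$, the function $S\mapsto\log\det(A+\sum_{i\in S}B_i)$ is monotone and submodular.

**Fact 3** (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1, applied in the span of the arms). Every finite $\mathcal A\subset\mathbb R^d$ supports a distribution whose second-moment matrix $\Sigma$ satisfies $(x^\top v)^2\le d\,v^\top\Sigma v$ for all $x\in\mathcal A$ and $v\in\mathbb R^d$.

**Fact 4** (Abbasi-Yadkori et al., 2011, Theorem 3). With confidence parameter $1/T$, OFUL has expected regret $O(d\sqrt n\log T)$ on any $n\le T$ steps.

## B Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Run the selection without allowing $i$ to be chosen, keeping the functions $h_a$ unchanged. While two committees are open, one of them does not contain $i$. By (2), whose derivation uses only submodularity, that committee has a candidate with ratio at most $r\,\mathrm{OPT}_k$. So this run is well defined and terminates. The same holds for the actual run.

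At iteration $j$ of the run without $i$, let $\lambda_j\le r\,\mathrm{OPT}_k$ be the selected ratio and let $g_j$ be the gain $i$ would have had. The actual run agrees with this run until $i$ is selected. Hence
$$c_i=\max_j\lambda_jg_j$$
is a critical value, where an empty maximum is zero. Wei et al. (2024) use the analogous formula for their greedy baseline.

Suppose $i$ is selected at iteration $q$. For $j<q$, we have $\lambda_jg_j\le\widehat D_i\le\lambda_qg_q$. For $j\ge q$, we have $g_j\le g_q$, by submodularity and because closed committees stay closed. Thus $c_i\le r\,\mathrm{OPT}_k\,g_q$. The winners' gains at the time of selection sum to at most $\sum_ah_a(\emptyset)\le r\Lambda$. ∎

**Proof of Lemma 5.** Every round doubles one of $r$ non-decreasing determinants, each lying in $[1,(1+T)^d]$. A tier therefore has at most $rd\log_2(1+T)<2^{r-1}$ rounds.

Let $k$ be the latest round, or zero if there has been none. The chain $k,k^-,(k^-)^-,\dots$ has at most $r-1$ positive terms. Each of these rounds leaves at most one committee open, so some committee $a$ is closed at the end of all of them.

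For a round $j$ in the chain, let $B_j$ be the total covariance of the lots bought from $G^a$. Fact 1 gives $W_j^a\preceq e^{2/r}(W_{j^-}^a+B_j)$. Iterating along the chain,
$$W_k^a\preceq e^2\Big(I+\sum_jB_j\Big)\preceq e^2(I+V_g).$$
The server's trigger gives $W^a\preceq2W_k^a$. The clients' triggers give $V_i\preceq N^{-1}I+2\bar V_i$, and hence $I+\sum_{i\in G^a}V_i\preceq2W^a$. Finally, $4e^2<30$. ∎

## C Communication Cost and Regret Analysis

Let $\mathcal T_m=\{t:m_t\ge m\}$. The steps recorded at level $m$ are exactly those $t\in\mathcal T_m$ with $\ell_t=m$.

**Step 1: generating the run level by level.** We reveal the randomness in stages $m=1,\dots,M$, each covering the whole horizon. Stage $m$ has two parts.

1. Reveal the $m$-th coins of all clients and steps, and the committees of tier $m$. For every $t\in\mathcal T_m$, also draw an independent $z_t\sim\pi_{m,t}$, which is the arm played if $\ell_t=m$.
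2. Reveal the noise of the steps recorded at level $m$.

The active sets at level $m$ use only records from lower levels. By induction, the stages before $m$ therefore determine $\mathcal T_m$ and all $\mathcal A_{m,t}$ and $\pi_{m,t}$ for $t\in\mathcal T_m$.

Part 1 then determines all level-$m$ covariance matrices, and hence the truthful bids, the purchased observations and every $H_{m,t}$. Part 2 concerns steps whose noise has not yet been revealed. Conditionally on everything before part 2, these noise terms are independent, zero-mean and 1-sub-Gaussian. This remains true if we also condition on all ranks.

**Step 2: confidence bounds.** Fix $m<M$ and $t\in\mathcal T_{m+1}$, and drop these subscripts. We have
$$\hat\theta-\theta_\star=H^{-1}\Big(\sum_sz_s\eta_s(z_s)-\theta_\star\Big),\qquad H=I+\sum_sz_sz_s^\top,$$
where the sums run over distinct steps fixed before part 2.

Write $\Sigma=\sum_{j\le d}v_jv_j^\top$. The noise term of $v_j^\top(\hat\theta-\theta_\star)$ is $\|v_j\|_{H^{-1}}$-sub-Gaussian, and the bias is at most $\|v_j\|_{H^{-1}}$ in absolute value. So $|v_j^\top(\hat\theta-\theta_\star)|\le\alpha\|v_j\|_{H^{-1}}$ except with probability $1/(dMT^2)$.

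With probability at least $1-1/T$, this holds for all $j,m,t$. Call this event $\mathcal E$. On $\mathcal E$, Fact 3 gives, for every $x\in\mathcal A_{m,t}$,
$$|x^\top(\hat\theta_{m,t}-\theta_\star)|^2\le d\,\alpha^2\sum_j\|v_j\|_{H^{-1}}^2=\epsilon_{m,t}^2 .$$
By induction on $m$, an optimal arm is never eliminated, and every arm of $\mathcal A_{m+1,t}$ has regret at most $4\epsilon_{m,t}$.

**Step 3: a tier covers the later tiers.**

**Lemma 11.** For every fixed $J\subseteq[N]$ and $m<M$,
$$\mathbb E\sum_{t\in\mathcal T_{m+1}:\ i_t\in J}\omega_{m,t}\le\frac{60\,r^2\Lambda}{p_m^2}.$$

**Proof.** Condition on the stages before $m$. For a set $S$ of clients, define
$$A_t(S)=I+\sum_{s\in\mathcal T_m:\ s<t,\ \ell_s=m,\ i_s\in S}z_sz_s^\top,$$
and put $A_{a,t}=A_t\big((G^a\cap J)\cup\{i_t\}\big)$. For $t\in\mathcal T_{m+1}$, Lemma 5 gives $30H_{m,t}\succeq A_{a,t}$ for some $a$. Hence
$$\omega_{m,t}\le30\sum_{a=1}^r\operatorname{tr}(\Sigma_{m,t}A_{a,t}^{-1}).$$
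The right side is defined and non-negative for all $t\in\mathcal T_m$, so we may sum it over this larger, fixed set.

Put $Z_{a,t}=z_t^\top A_{a,t}^{-1}z_t$. Since $z_t$ is independent of $A_{a,t}$, we have $\mathbb EZ_{a,t}=\mathbb E\operatorname{tr}(\Sigma_{m,t}A_{a,t}^{-1})$.

The set defining $A_{a,t}$ contains $i_t$ whether or not $i_t\in G^a$. Thus $Z_{a,t}$ depends only on the draws $z_s$, the coins of earlier steps, and the coins and committees of other clients. It is independent of the event
$$F_{a,t}=\{i_t\in G^a,\ \ell_t=m\},$$
which has probability $p_m^2/r$. Therefore
$$\sum_{t\in\mathcal T_m:\,i_t\in J}\mathbb EZ_{a,t}=\frac r{p_m^2}\,\mathbb E\sum_{t\in\mathcal T_m:\,i_t\in J}\mathbb I(F_{a,t})\,z_t^\top A_t(G^a\cap J)^{-1}z_t\le\frac{2r\Lambda}{p_m^2}.$$
The inequality is Fact 1 applied to the records of $G^a\cap J$. Summing over $a$ proves the lemma. ∎

**Proof of Theorem 9(a).** Given the stages before $m$, a step in $\mathcal T_m$ has $m_t=m$ with probability at most $2p_m$. Each step has regret at most 2, and $p_1\le T^{-1/2}$. So the steps with $m_t=1$ contribute at most $4p_1T_J\le4\sqrt{T_J}$. The failure of $\mathcal E$ contributes at most $2T_J/T$.

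The width $\epsilon_{m,t}$ is determined by the end of stage $m$. By Step 2, the steps with $m_t=m+1$ contribute on $\mathcal E$ at most
$$2p_{m+1}\,\mathbb E\sum_{t\in\mathcal T_{m+1}:\,i_t\in J}4\epsilon_{m,t}\ \le\ 16p_m\alpha\sqrt{dT_J\cdot\frac{60r^2\Lambda}{p_m^2}}\ =\ 16\alpha r\sqrt{60\,d\Lambda T_J},$$
using Cauchy–Schwarz and Lemma 11. Summing over $m<M$ gives the claim. ∎

**Proof of Theorem 9(b).** Condition on all ranks and fix $m<\tau_i$. At the steps of client $i$, we have $H_{m,t}\succeq A_t(\{i\})$. The proof of Lemma 11, with this matrix and the event $\{\ell_t=m\}$, gives
$$\mathbb E\sum_{t\in\mathcal T_{m+1}:\,i_t=i}\omega_{m,t}\le2\Lambda/p_m .$$
A step in $\mathcal T_m$ is recorded at level $m$ with conditional probability $p_m$. The calculation in part (a) thus bounds the regret of the recorded steps.

The rewards of private steps are used only by the client's own copy of OFUL, so its arm sets are independent of their noise. On $\mathcal E$, these sets contain optimal arms. By Fact 4, the private steps contribute $O(d\sqrt{T_{\{i\}}}\log T)$. ∎

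**Proof of Theorem 9(c).** Each client makes at most $d\log_2(1+NT)$ reports of $d^2$ scalars. Each of the $M-1$ markets has at most $rd\log_2(1+T)$ rounds, and each round transfers $O(Nd^2)$ scalars. ∎

## D Proof of Theorem 10

If $T<4KQ$, any non-communicating protocol has regret at most $T\le2\sqrt{KTQ}$. Otherwise let $M\ge1$ be the largest integer with $4^MKQ\le T$. Define $p_m$, ranks, labels and $\mathcal T_m$ as before, and put $\gamma_m=K2^m$.

**Protocol.** Set $\hat\mu_{0,t}=0$. Let $\hat\delta_{m,t}(x)$ be the gap between the best arm and $x$ according to $\hat\mu_{m,t}(\xi_t,\cdot)$. Fix one best arm under $\hat\mu_{m-1,t}$. The distribution $\pi_{m,t}$ gives each other arm $x$ probability $1/(K+\gamma_m\hat\delta_{m-1,t}(x))$, and gives the fixed arm the remainder. Then, for all $x$,
$$1/\pi_{m,t}(x)\le K+\gamma_m\hat\delta_{m-1,t}(x),\qquad \mathbb E_{x\sim\pi_{m,t}}\hat\delta_{m-1,t}(x)\le2^{-m}. \tag{3}$$

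The client plays from $\pi_{m_t,t}$ and records the step at level $\ell_t$ if $\ell_t\le\tau_{i_t}$. Tier $m$, denoted $G$, immediately forwards its level-$m$ records to the later tiers. The predictor $\hat\mu_{m,t}$ is the oracle's output on the level-$m$ records of $G\cup\{i_t\}$ before $t$, taken in time order. A client of rank $\tau$ uses these predictors only for $m<\tau$, so impartiality follows as in Theorem 6.

**Estimation error.** For $t\in\mathcal T_m$, define
$$e_{m,t}=\mathbb E_{x\sim\pi_{m,t}}\big(\hat\mu_{m,t}(\xi_t,x)-\mu^\star(\xi_t,x)\big)^2 .$$
Condition on the stages before $m$. Then $e_{m,t}$ is independent of the event $\{i_t\in G,\ \ell_t=m\}$, which has probability $p_m^2$. On that event, $\hat\mu_{m,t}$ is the oracle's predictor for the next record of $G$. The context–arm pairs of these records are fixed before their rewards are revealed. The oracle guarantee therefore gives
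$$\mathbb E\sum_{t\in\mathcal T_m}e_{m,t}\le Q/p_m^2. \tag{4}$$

**Comparison of gaps.** Fix $t$, drop it from the notation, and let $\delta(x)$ be the true gap. Set $\kappa_0=1$ and, for $1\le m<m_t$,
$$\kappa_m=\tfrac14(2^{-m}+\kappa_{m-1})+16\gamma_me_m .$$
We claim that, for all $x$,
$$\delta(x)\le2\hat\delta_m(x)+\kappa_m,\qquad \hat\delta_m(x)\le2\delta(x)+\kappa_m. \tag{5}$$
This holds for $m=0$. Assume it for $m-1$. By (3) and $\sqrt{uv}\le4u+v/16$,
$$|\hat\mu_m(x)-\mu^\star(x)|\le\sqrt{\gamma_me_m\big(2^{-m}+\hat\delta_{m-1}(x)\big)}\le\delta(x)/8+\kappa_m/4 .$$
Applying this to $x$ and a truly optimal arm gives $\delta(x)\le\hat\delta_m(x)+\delta(x)/8+\kappa_m/2$. Applying it to $x$ and a maximizer $\hat x$ of $\hat\mu_m$ gives
$$\hat\delta_m(x)\le\tfrac98\delta(x)-\tfrac78\delta(\hat x)+\kappa_m/2 .$$
These two inequalities imply (5).

**Regret.** Let $\Gamma_m=\mathbb E\sum_{t\in\mathcal T_{m+1}}\kappa_{m,t}$, so that $\Gamma_0=T$. Since $\gamma_mQ/p_m^2\le T2^{-m}$, inequality (4) yields
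$$\Gamma_m\le\tfrac14\Gamma_{m-1}+\tfrac{65}4T2^{-m}.$$
By induction, $\Gamma_m\le33\,T2^{-m}$.

By (3) and (5), playing from $\pi_{m,t}$ has expected regret at most $2^{1-m}+\kappa_{m-1,t}$. Given the earlier stages, a step in $\mathcal T_m$ does so with probability at most $2p_m$. The total expected regret is thus at most
$$\sum_{m=1}^M2p_m\big(2^{1-m}T+\Gamma_{m-1}\big)\le136\,MT2^{-M}\le272\,M\sqrt{KTQ}.\qquad∎$$

## E Proof of Proposition 8

Put $n=\lfloor T/(2N)\rfloor$ and $\nu^2=\min\{1,1/\beta-1\}$. Client 1 acts in the first $T-(N-1)n\ge T/2$ steps, with arms $\{\pm1\}$ and upload cost $c$. Each other client then acts $n$ times, with arms $\{\pm\nu\}$ and upload cost 1. The noise is standard Gaussian and $\theta_\star=\pm1/(2\nu\sqrt n)$, which has norm at most one for large $T$.

Client 1's data alone give a determinant ratio of at least $1/(1+\nu^2)\ge\beta$. Hence $\mathrm{OPT}_{\rm all}\le Tc$, and at $c=0$ the protocol almost surely pays nothing. At any $c>0$ it must then almost surely never select client 1. Otherwise a client with zero cost and $w_1=0$ would profit by bidding $c$.

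Choose $c>0$ with $\kappa Tc\le1/2$. Any other client's upload requires a payment of at least 1, so with probability at least $1/2$ nobody uploads. Covariance matrices are deterministic in this instance. The event that nobody uploads therefore depends only on the protocol's coins, and on it each client learns alone.

For each client other than 1, the laws of its observations under the two signs of $\theta_\star$ have KL divergence at most $1/2$. By Pinsker's inequality, it errs at each step with probability at least $1/4$, averaged over the sign. Each error costs $1/\sqrt n$. For one of the two signs, the expected regret is at least $(N-1)\sqrt n/8=\Omega(\sqrt{NT})$. ∎
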